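# Chains of Seminorms Characterize Contraction of Forced Switched Systems Under Average Dwell and Leave Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baum, Liu, Qin and Stursberg gave a sufficient condition for contraction of switched systems whose modes may all be non-contracting. It requires a separating family of quadratic seminorms with invariant kernels. Here the family is replaced by a nested chain of subspaces carrying state-dependent seminorms, and the resulting weaker condition is proved to be necessary as well as sufficient, with no loss in the rate. The equivalence holds for $C^1$ modes, bounded solutions and a strongly connected transition graph. Contraction is required at a common rate for all signals with given average dwell and leave times, and for all additive forcings below a positive bound, which may be arbitrarily small. For bounded Jacobians and forcings of any size, state-independent seminorms suffice. In that setting, a cycle of unstable modes makes a common invariant subspace necessary, and a generic linear perturbation of size $\delta$ reduces the tolerable chatter bound to the order $\ln(1/\delta)$.

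## 1. Introduction

A contracting system forgets its initial state at an exponential rate. This is what allows it to follow an external input or to synchronize with a copy of itself (Sontag, 2010). In a switched system, the property depends on the timing of the switches, and it can hold although every mode lacks it.

Sufficient conditions were obtained with multiple norms by Lu and di Bernardo (2016), and with mode-dependent average dwell and leave times by Yin et al. (2023). The closest work is that of Baum et al. (2025), who use semi-contraction (Jafarpour et al., 2022) to treat systems without any contracting mode. They need invariant subspaces that form the kernels of a separating family of seminorms, and they leave open how this requirement can be relaxed.

Converse theorems are known in neighboring settings. Protasov and Kamalov (2022) and Della Rossa (2024) characterize stability of an equilibrium when every single switching interval has a lower and an upper bound. Della Rossa and Tanwani (2025) treat average dwell times. Their hypothesis is a switch-counting estimate that holds for all signals and makes every mode stable. Wu and Duan (2020) give a converse to the Finsler–Lyapunov theorem of Forni and Sepulchre (2014) for a single time-varying system. These results do not give necessary conditions under two-sided average constraints.

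This paper gives a necessary and sufficient condition under such constraints, for nonlinear systems with bounded solutions and additive forcing (Theorem 1). The sufficient part contains the theorem of Baum et al. The necessary part produces their kind of data, namely constant subspaces and flow and switching constants, from contraction under admissible signals alone. It also shows that every maximal chain of invariant subspaces can be used. For bounded Jacobians and forcings of any size, Theorem 2 gives a global version, and Theorem 3 shows what remains when invariance is lost.

Several tools are borrowed. The cascade estimate is standard (Sontag, 2010). Defining a norm as a supremum over trajectories goes back to Rota and Strang (1960) and Barabanov (1988). Joining products of an irreducible family by finitely many connectors is a known device (Wirth, 2002; Feng, 2009), and so is the convexity of growth rates obtained by joining products (Breuillard and Sert, 2021). The domain of the seminorms is modeled on the invariant control sets of Colonius and Kliemann (2000).

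Sec. 2 states the problem, Sec. 3 contains the results and proofs, Sec. 4 gives examples, and Sec. 5 concludes.

## 2. Problem Description

Consider
$$\dot x(t)=f_{\sigma(t)}(x(t))+u(t),\qquad t\ge0, \tag{1}$$
with $f_q\in C^1(\mathbb R^n,\mathbb R^n)$ for $q\in\mathcal M=\{1,\dots,M\}$, $M\ge2$. The signal $\sigma$ is right-continuous and has finitely many switches on bounded intervals. Every switch follows an edge of a strongly connected directed graph $\mathcal E$ on $\mathcal M$ without self-loops, for example the complete graph. For $\varepsilon\in(0,\infty]$, an *$\varepsilon$-forcing* is a piecewise continuous $u$ with $\sup_t\|u(t)\|<\varepsilon$.

Let $T_q(s,t)$ be the time spent in mode $q$ during $(s,t]$, and let $N_q(s,t)$ count the switches out of $q$ in that interval. Fix $0\le\underline\tau_q<\overline\tau_q\le\infty$.

**Definition 1 (Admissible signals).** A signal is *admissible* if, for some *chatter bound* $K\ge0$,
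$$\underline\tau_qN_q(s,t)-K\le T_q(s,t)\le\overline\tau_qN_q(s,t)+K \tag{2}$$
for all $q$ and $0\le s\le t$. The second inequality is omitted if $\overline\tau_q=\infty$.

These are the mode-dependent average dwell and leave time constraints of Yin et al. (2023), with the offsets collected in $K$.

**Definition 2 (Contraction).** System (1) is *$\varepsilon$-contracting with rate $c>0$* if the following holds for every admissible $\sigma$ and every $\varepsilon$-forcing $u$. All solutions exist on $[0,\infty)$, and for every bounded set $B$ and every $c'<c$ there is an $\alpha$ with
$$\|x_a(t)-x_b(t)\|\le\alpha e^{-c't}\|x_a(0)-x_b(0)\| \tag{3}$$
for all $t\ge0$ and $x_a(0),x_b(0)\in B$.

The constant $\alpha$ may depend on $\sigma,u,B,c'$. Only the rate is common to all signals.

Write $A_q(x)=\partial f_q(x)/\partial x$. The derivative of the flow of (1) is the transition matrix $\Phi(t,s)$ of
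$$\dot y=A_{\sigma(t)}(x(t))\,y. \tag{4}$$

Theorem 2 of Baum et al. (2025) concerns $u=0$ and solutions in a bounded set. It uses subspaces $\mathbb K_i$ that are invariant under all Jacobians and intersect in $\{0\}$, and matrices $P_{q,i}\succeq0$ with kernel $\mathbb K_i$. For each $i$, every mode is of one of two types:

- The seminorm $(y^TP_{q,i}y)^{1/2}$ decays at rate $\eta_{\mathcal S,i}$, and $P_{p,i}\preceq\beta_{\mathcal S,i}P_{q,i}$ at switches from $q$ to $p$, with $\beta_{\mathcal S,i}>1$.
- It grows at rate at most $\eta_{\mathcal U,i}$, and $P_{p,i}\preceq\beta_{\mathcal U,i}P_{q,i}$ at such switches, with $\beta_{\mathcal U,i}<1$.

Contraction follows if, respectively,
$$\underline\tau_q>\frac{\ln\beta_{\mathcal S,i}}{2\eta_{\mathcal S,i}},\qquad \overline\tau_q<-\frac{\ln\beta_{\mathcal U,i}}{2\eta_{\mathcal U,i}}. \tag{5}$$
Their proof rests on (5). Their statement merges these bounds over $i$, and the minimum of the $\eta_{\mathcal U,i}$ printed there should be read as a maximum.

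### 2.1 Mathematical Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean norm or its operator norm, and $\rho$ the spectral radius. Vector inequalities are componentwise.

**Definition 3 (Invariant chain).** A subspace $\mathbb W$ is *invariant on* $G\subseteq\mathbb R^n$ if $A_q(x)\mathbb W\subseteq\mathbb W$ for all $q$ and $x\in G$. An *invariant chain* is a sequence
$$\mathbb R^n=\mathbb W_0\supsetneq\mathbb W_1\supsetneq\dots\supsetneq\mathbb W_I=\{0\}$$
of such subspaces. It is *maximal* if no further invariant subspace can be inserted.

Maximal chains always exist, possibly with $I=1$. Let the $h_i$ columns of $V_i$ be an orthonormal basis of $\mathbb W_{i-1}\cap\mathbb W_i^\perp$. The seminorms on $\mathbb W_{i-1}$ with kernel $\mathbb W_i$ are exactly the functions $v(V_i^Ty)$, where $v$ is a norm on $\mathbb R^{h_i}$.

In the coordinates $z_i=V_i^Ty$, the Jacobians on $G$ and the transition matrices along curves in $G$ are block lower triangular. Their diagonal blocks on *level* $i$ are $A_q^i=V_i^TA_qV_i$ and $\Phi^i=V_i^T\Phi V_i$.

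**Definition 4 (Arc).** An *$\varepsilon$-arc of mode $q$* is a $C^1$ curve $\xi:[0,d]\to\mathbb R^n$, $d>0$, with $\max\|\dot\xi-f_q(\xi)\|<\varepsilon$. The transition matrix of $\dot y=A_q(\xi)y$ over $[0,d]$ is denoted by $\Phi_\xi$.

## 3. Contraction Analysis Using a Chain of Seminorms

**Definition 5 (Certificate).** An *$(\varepsilon,c)$-certificate* on a nonempty set $G$ consists of an invariant chain on $G$, constants $\beta_{q,i}>0$ and $\eta_{q,i}\in\mathbb R$, and norms $v_{q,i}(x,\cdot)$ on $\mathbb R^{h_i}$ that are lower semicontinuous in $x\in G$. On each compact subset of $G$, there must be $\underline m,\overline m>0$ with
$$\underline m\|z\|\le v_{q,i}(x,z)\le\overline m\|z\|. \tag{6}$$
In addition, for all $q,i,z$:
$$v_{q,i}(\xi(d),\Phi^i_\xi z)\le e^{\eta_{q,i}d}\,v_{q,i}(\xi(0),z)\quad\text{for all $\varepsilon$-arcs $\xi$ of mode $q$ in $G$}, \tag{7}$$
$$v_{p,i}(x,z)\le\beta_{q,i}\,v_{q,i}(x,z)\quad\text{for all }(q,p)\in\mathcal E,\ x\in G, \tag{8}$$
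$$\ln\beta_{q,i}+(\eta_{q,i}+c)\tau\le0\quad\text{for all finite }\tau\in[\underline\tau_q,\overline\tau_q]. \tag{9}$$

The seminorm of level $i$ is needed only on $\mathbb W_{i-1}$, and the coupling between levels is unrestricted. No clock or chatter bound appears.

### 3.1 Contraction Analysis for a Single Level

**Lemma 1.** Let an $(\varepsilon,c)$-certificate on $G$ be given, and let $\sigma$ satisfy (2). Suppose that a solution with an $\varepsilon$-forcing stays, during $[s,t]$, in a set $\mathcal D\subseteq G$ on which (6) holds. Then
$$\|\Phi^i(t,s)\|\le k_ie^{-c(t-s)},\qquad k_i=\frac{\overline m}{\underline m}\exp\Big(K\sum_q|\eta_{q,i}+c|\Big).$$

*Proof.* The solution is a concatenation of arcs, so (6)–(8) give
$$e^{c(t-s)}\|\Phi^i(t,s)\|\le\frac{\overline m}{\underline m}\exp\sum_q\big(N_q\ln\beta_{q,i}+(\eta_{q,i}+c)T_q\big).$$
If $\eta_{q,i}+c\le0$, use the lower bound in (2), and (9) at $\underline\tau_q$. Otherwise (9) forces $\overline\tau_q<\infty$, and one uses the upper bound in (2), and (9) at $\overline\tau_q$. In both cases the $q$-th summand is at most $|\eta_{q,i}+c|K$. $\square$

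The next lemma will supply the constants of one level in the converse direction. In it, $\mathcal W$ is a set of words that contains the empty word and is closed under concatenation.

**Lemma 2.** Assign to each $w\in\mathcal W$ an invertible $X_w\in\mathbb R^{h\times h}$ and a vector $\psi(w)\in\mathbb R^J$, with $X_{ww'}=X_{w'}X_w$ and $\psi(ww')=\psi(w)+\psi(w')$. Assume that:

1. only $\{0\}$ and $\mathbb R^h$ are invariant under all $X_w$;
2. $\psi(w_0)<0$ for some $w_0$;
3. $\rho(X_w)\le1$ whenever $\psi(w)<0$.

Then there are a vector $\theta\ge0$ and a constant $C$ with $\|X_w\|\le Ce^{\theta^T\psi(w)}$ for all $w\in\mathcal W$.

*Proof.* The span $\mathfrak A$ of the $X_w$ is an algebra containing the identity. By assumption 1, $\mathfrak Az=\mathbb R^h$ for every $z\ne0$. Choose a finite set $F\subset\mathcal W$ whose matrices span $\mathfrak A$. It is first shown that, for some $\kappa>0$ and all $Y,Z\in\mathfrak A$,
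$$\max_{\pi\in F}\|YX_\pi Z\|\ge\kappa\|Y\|\|Z\|,\qquad \max_{\pi\in F}\frac{|\operatorname{tr}(X_\pi Y)|}{h}\ge\kappa\|Y\|. \tag{10}$$
By homogeneity and compactness, it suffices that both maxima are positive for $Y,Z\neq0$. The first is positive because $\mathfrak AZz=\mathbb R^h$ whenever $Zz\ne0$. For the second, choose $z$ with $Yz\ne0$ and $R\in\mathfrak A$ with $RYz=z$. Then $RY$ is not nilpotent, so $\operatorname{tr}((RY)^j)\ne0$ for some $j\ge1$. Since $(RY)^{j-1}R\in\mathfrak A$, some $\operatorname{tr}(X_\pi Y)$ is nonzero.

Given $w_1,\dots,w_j$, apply the first inequality in (10) $j-1$ times and the second once. As $\rho\ge|\operatorname{tr}|/h$, this yields $\pi_1,\dots,\pi_j\in F$ with
$$\rho(X_w)\ge\prod_{l=1}^j\big(\kappa\|X_{w_l}\|\big),\qquad w=w_1\pi_1\cdots w_j\pi_j. \tag{11}$$

Choose $b\in\mathbb R^J$ with $\psi(\pi)\le b$ on $F$, and put
$$p(w)=\big(\ln(\kappa\|X_w\|),\,-\psi(w)-b\big)\in\mathbb R^{1+J}.$$
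If a sum $\sum_lp(w_l)$ lay in the open positive orthant, the word in (11) would violate assumption 3. Repetitions are allowed in such sums. Rational approximation of the weights therefore shows that the convex hull of $p(\mathcal W)$ also misses that orthant.

By separation, there is a nonzero $(\theta_0,\theta)\ge0$ with
$$\theta_0\ln(\kappa\|X_w\|)\le\theta^T(\psi(w)+b)\qquad\text{for all }w.$$
If $\theta_0=0$, this fails for high powers of $w_0$. Division by $\theta_0$ finishes the proof. $\square$

### 3.2 Contraction Analysis for the State Space

**Lemma 3.** In Lemma 1, assume also that $\|A_q(x)\|\le L$ on $\mathcal D$, and put $\gamma=\sum_{q,i}|\eta_{q,i}+c|$. Then
$$\|\Phi(t,s)\|\le ke^{\gamma K}(1+t-s)^{I-1}e^{-c(t-s)}, \tag{12}$$
where $k$ depends only on $\overline m/\underline m$, $L$ and $I$.

*Proof.* Variation of constants in the triangular form of (4), together with Lemma 1, gives
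$$e^{c(t-s)}\|z_i(t)\|\le k_i\Big(\|y(s)\|+L\sum_{j<i}\int_s^te^{c(r-s)}\|z_j(r)\|\,dr\Big).$$
All $k_j$ are at least one. By induction on $i$, the left side is at most a constant depending on $L$ and $I$, times $k_1\cdots k_i(1+t-s)^{i-1}\|y(s)\|$. $\square$

**Lemma 4.** If (1) is $\varepsilon$-contracting with rate $c$, there is a nonempty open set $G$ such that every maximal invariant chain on $G$ is part of an $(\varepsilon,c)$-certificate on $G$.

*Proof.* A *path* $w$ is a finite sequence of $\varepsilon$-arcs and switches in which states and modes match. A switch follows an edge of $\mathcal E$, takes no time and keeps the state. Consecutive switches are allowed, so any mode can be reached instantly.

A path has activation times $T_q(w)$, switch counts $N_q(w)$, a duration $T(w)$ and a transition matrix $\Phi_w$. Let $\psi(w)$ have the components
$$\underline\tau_qN_q(w)-T_q(w)\qquad\text{and, if }\overline\tau_q<\infty,\qquad T_q(w)-\overline\tau_qN_q(w).$$
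Since arcs are defined by a strict inequality, paths can be deformed:

**(D)** If $T(w)>0$, the end states of $w$ can be moved to any sufficiently close points by adding an affine function of time to its trajectory. All $T_q$ and $N_q$ are unchanged, and $\Phi_w$ varies continuously.

*Step 1: The set $G$.* Take a closed walk in $\mathcal E$ from mode 1 through all modes, and stay for a fixed time $\tau_q\in(\underline\tau_q,\overline\tau_q)$ at each visit to $q$. Repetition gives an admissible periodic signal $\sigma_0$. Let $P$ be its period map for $u=0$.

By (3), applied to the initial states $0$ and $P(0)$, the sequence $P^j(0)$ is Cauchy. Its limit $x^*$ is a fixed point, and (3) gives $P^j(x)\to x^*$ for all $x$. Call a path from $(x^*,1)$ to $(x^*,1)$ a *loop*. One period of the solution through $x^*$ is a loop $w_0$ with $\psi(w_0)<0$.

Let $G$ be the set of final states of paths from $(x^*,1)$. It is connected, and paths that start in $G$ remain in $G$. It is open by (D), because $w_0$ can be prefixed to any such path. From every $(x,q)$, a path of positive duration leads to $(x^*,1)$: switch to mode 1, follow $\sigma_0$ for many periods, and finish with a deformation of $w_0$.

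*Step 2: A spectral bound.* Every loop with $\psi(w)<0$ satisfies
$$\rho(\Phi_w)\le e^{-cT(w)}. \tag{13}$$
Indeed, such a loop has $T(w)>0$. Suppose first that each switch is followed by an arc. The periodic repetition of $w$ is then a solution of (1) for an admissible signal and an $\varepsilon$-forcing. Linearizing (3) at $x^*$ gives $\|\Phi_w^j\|\le\alpha e^{-c'jT(w)}$ for all $j$. As $c'<c$ is arbitrary, (13) follows.

In general, after each switch, say to mode $p$ at state $x$, insert a straight piece of duration $d$ and velocity $f_p(x)$. Translate the remaining trajectory to keep it continuous, and close the final gap of size $O(d)$ by adding an affine function of time. For small $d$ this is a loop of the first kind with $\psi<0$. Letting $d\to0$ gives (13).

*Step 3: A subspace $\mathbb W$ that is invariant under all loops is invariant on $G$.* For $x\in G$, put $\mathbb W(x)=\Phi_w\mathbb W$, where $w$ leads from $(x^*,1)$ to $(x,1)$. If $w'$ is a fixed path back, then $\Phi_w\mathbb W=\Phi_{w'}^{-1}\mathbb W$. So $\mathbb W(x)$ does not depend on $w$. Consequently, $\Phi_\xi\mathbb W(\xi(0))=\mathbb W(\xi(d))$ for every arc in $G$.

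Fix $x\in G$, a mode $q$ and a vector $a$ with $\|a\|<\varepsilon$. Consider the straight segments from $x-df_q(x)$ to $x$ and from $x-df_q(x)$ to $x+da$, each traversed in time $d$. For small $d$, both are arcs of mode $q$ in $G$, and both transition matrices have the form $\mathrm{Id}+dA_q(x)+o(d)$. Hence
$$\mathbb W(x+da)=(\mathrm{Id}+o(d))\,\mathbb W(x).$$
The orthogonal projector onto $\mathbb W(x)$ thus has derivative zero along every line in $G$. As $G$ is open and connected, $\mathbb W(x)=\mathbb W$ throughout $G$. Finally, $(\mathrm{Id}+dA_q(x)+o(d))\mathbb W=\mathbb W$ implies $A_q(x)\mathbb W\subseteq\mathbb W$.

*Step 4: The constants.* Fix a maximal invariant chain on $G$ and a level $i$. Apply Lemma 2 to the loops, with $X_w=e^{cT(w)}\Phi_w^i$.

If a subspace $\mathbb S$ is invariant under all $X_w$, then $\mathbb W_i+V_i\mathbb S$ is invariant under all loops. By Step 3 and maximality, $\mathbb S$ is $\{0\}$ or $\mathbb R^{h_i}$. This is assumption 1. Step 1 gives assumption 2, and (13) gives assumption 3.

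Let $\underline\theta_q,\overline\theta_q\ge0$ be the entries of $\theta$ that belong to the two kinds of components of $\psi$. Terms with $\overline\theta_q$ are omitted when $\overline\tau_q=\infty$. Define
$$\eta_{q,i}=\overline\theta_q-\underline\theta_q-c,\qquad \ln\beta_{q,i}=\underline\theta_q\underline\tau_q-\overline\theta_q\overline\tau_q.$$
The left side of (9) equals $\underline\theta_q(\underline\tau_q-\tau)+\overline\theta_q(\tau-\overline\tau_q)\le0$. With
$$\omega(w)=\sum_q\big(\eta_{q,i}T_q(w)+N_q(w)\ln\beta_{q,i}\big),$$
the conclusion of Lemma 2 reads $\|\Phi^i_w\|\le Ce^{\omega(w)}$ for every loop.

*Step 5: The norms.* For $x\in G$, define
$$v_{q,i}(x,z)=\sup_w\,e^{-\omega(w)}\|\Phi_w^iz\|,$$
where $w$ ranges over the paths of positive duration from $(x,q)$ to $(x^*,1)$. Fix a path $w'$ of positive duration in the opposite direction. Since $w'w$ is a loop,
$$v_{q,i}(x,z)\le Ce^{\omega(w')}\|(\Phi^i_{w'})^{-1}\|\,\|z\|.$$
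Any single $w$ bounds $v_{q,i}(x,z)$ from below by a positive multiple of $\|z\|$. Thus $v_{q,i}(x,\cdot)$ is a norm.

By (D), both bounds are locally uniform in $x$, which proves (6). Lower semicontinuity follows from (D) as well. Restricting the supremum to paths that begin with a given arc proves (7). Restricting it to paths that begin with a given switch proves (8). $\square$

The assumption of Baum et al. that solutions stay where the seminorm inequalities hold has the following counterpart. A set $G$ is *absorbing* if, for every admissible $\sigma$, every $\varepsilon$-forcing and every bounded $B$, the solutions from $B$ exist on $[0,\infty)$ and lie in one compact subset of $G$ from some common time on.

**Theorem 1.** For $\varepsilon\in(0,\infty]$ and $c>0$, the following are equivalent.

(a) System (1) is $\varepsilon$-contracting with rate $c$, and each solution with an admissible signal and an $\varepsilon$-forcing is bounded.

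(b) There is an $(\varepsilon,c)$-certificate on an absorbing set $G$.

If they hold, $G$ can be chosen open and such that every maximal invariant chain on $G$ can be used in (b).

*Proof.* (b)$\Rightarrow$(a). Boundedness is immediate. Fix $\sigma$, $u$ and a closed ball $B$. The solutions from $B$ lie in a compact set $\mathcal D\subseteq G$ from some time $t_1$ on. Their matrices $\Phi(t,0)$ are uniformly bounded for $t\le t_1$ by compactness, and Lemma 3 applies after $t_1$. Thus $\|\Phi(t,0)\|\le\alpha e^{-c't}$ uniformly on $B$, for each $c'<c$. Integration along the segment from $x_a(0)$ to $x_b(0)$ gives (3).

(a)$\Rightarrow$(b). It remains to show that the set $G$ constructed in Lemma 4 is absorbing. Fix $\sigma$ and $u$, and let $\hat x$ be the solution from $x^*$. It is bounded, so the $f_q$ have a Lipschitz constant $L$ on a ball containing the 1-neighborhood of its range. Choose $r\in(0,1)$ with $\sup\|u\|+(1+L)r<\varepsilon$.

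For $t\ge1$ and $\|a\|\le r$, add $(s-t+1)a$ to $\hat x(s)$ on $[t-1,t]$. This gives a path from $x^*$ to $\hat x(t)+a$. Hence the closed $r/2$-neighborhood of $\{\hat x(t):t\ge1\}$ is a compact subset of $G$. By (3), all solutions from a bounded set lie in it from some common time on. $\square$

**Remark 1 (The earlier theorem).** Given the data of Baum et al., put $\mathbb W_i=\mathbb K_1\cap\dots\cap\mathbb K_i$, drop repetitions, and set $v_{q,i}(z)=\|P_{q,i}^{1/2}V_iz\|$. According to the type of the mode, take $(\beta_{q,i},\eta_{q,i})$ to be $(\beta_{\mathcal S,i}^{1/2},-\eta_{\mathcal S,i})$ or $(\beta_{\mathcal U,i}^{1/2},\eta_{\mathcal U,i})$. Then (6)–(8) hold, and (5) gives (9) for some $c>0$. The proof of (b)$\Rightarrow$(a) treats each pair $(\sigma,u)$ separately and does not use connectivity of $\mathcal E$. It therefore contains their result.

**Remark 2 (Differential form).** For finite $\varepsilon$, open $G$ and norms that are smooth for $z\ne0$, condition (7) is the pointwise inequality
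$$\partial_xv_{q,i}\,f_q(x)+\varepsilon\|\partial_xv_{q,i}\|+\partial_zv_{q,i}\,A_q^i(x)z\le\eta_{q,i}v_{q,i}.$$
Smoothness can be achieved on any open $G'$ with compact closure in an open $G$, for any $\varepsilon'<\varepsilon$ and any rate $c-\delta<c$.

To see this, average $v_{q,i}(x+a,Sz)$ against a smooth probability density in $(a,S)$ that is supported near $(0,\mathrm{Id})$ and is the same for all $q$. This preserves (6) and (8). Near $z_0\ne0$, write $z=R(z)z_0$ with $R$ smooth and invertible. A change of variables then moves $(x,z)$ into the density, which proves smoothness.

If the support is small and $\xi$ is an $\varepsilon'$-arc in $G'$, then $\xi+a$ is an $\varepsilon$-arc in a fixed compact subset of $G$, and
$$\|SA^i_q(\xi)S^{-1}-A^i_q(\xi+a)\|\le\delta\,\underline m/\overline m.$$
Variation of constants and Gronwall's inequality give (7) with $\eta_{q,i}+\delta$ for each integrand, and hence for the average.

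For forcings of any size, neither state dependence nor an absorbing set is needed.

**Theorem 2.** Let all $A_q$ be bounded on $\mathbb R^n$, and fix any maximal invariant chain on $\mathbb R^n$. System (1) is $\infty$-contracting with rate $c$ if and only if there are state-independent norms $v_{q,i}$ and constants that satisfy (8), (9) and
$$\mu_{q,i}(A^i_q(x))\le\eta_{q,i}\qquad\text{for all }x\in\mathbb R^n, \tag{14}$$
where $\mu_{q,i}$ is the logarithmic norm induced by $v_{q,i}$. In that case,
$$\|x_a(t)-x_b(t)\|\le ke^{\gamma K}(1+t)^{I-1}e^{-ct}\|x_a(0)-x_b(0)\|$$
for all initial states, with $k$ independent of $\sigma$ and $u$. For affine modes, the same conditions characterize contraction with rate $c$ of the unforced system.

*Proof.* By Coppel's inequality, (14) implies (7). Solutions exist globally, and Lemma 3 with $\mathcal D=\mathbb R^n$ gives the estimate.

Conversely, for $\varepsilon=\infty$ every $C^1$ curve is an arc, so $G=\mathbb R^n$ in Lemma 4. Apply (7) to the segment from $x$ to $x'$, traversed in time $d\to0$. This gives $v_{q,i}(x',z)\le v_{q,i}(x,z)$, so by symmetry the norms do not depend on the state. Applying (7) to constant arcs gives (14).

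For affine modes, the difference of two solutions does not depend on $u$. $\square$

### 3.3 The Role of Invariance

Definition 5 allows the trivial chain $I=1$. This choice is ruled out when a whole cycle of modes is unstable. Below, a cycle is a simple directed cycle of $\mathcal E$.

**Corollary 1.**

(i) On each level of an $(\varepsilon,c)$-certificate, every cycle contains a mode with $\eta_{q,i}\le-c$.

(ii) Let (1) be $\varepsilon$-contracting, and let $G$ be the set constructed in Lemma 4. Suppose that each mode $q$ of some cycle has a point $x_q\in G$ at which $\|f_q(x_q)\|<\varepsilon$ and $A_q(x_q)$ is not Hurwitz. Then some subspace other than $\{0\}$ and $\mathbb R^n$ is invariant on $G$.

*Proof.* (i) Applying (8) around the cycle gives $\prod_q\beta_{q,i}\ge1$. So some $\beta_{q,i}\ge1$, and (9) gives $\eta_{q,i}\le-c$.

(ii) Otherwise the trivial chain is maximal and is part of a certificate. For the mode found in (i), apply (7) to constant arcs at $x_q$. This shows that $A_q(x_q)$ is Hurwitz, a contradiction. $\square$

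For $\varepsilon=\infty$, the points $x_q$ may lie anywhere. For every $\varepsilon$, a common equilibrium of the modes coincides with $x^*$ and so lies in $G$.

A small perturbation can remove all common invariant subspaces. Contraction then depends on the chatter bound.

**Theorem 3.** Let the Jacobians be bounded, let (1) be $\infty$-contracting with rate $c$, and take $\gamma$ from Theorem 2.

(i) There is a $C_1>0$ with the following property. If $g_q\in C^1$ and $\sup_x\|\partial g_q/\partial x\|\le C_1e^{-\gamma K}$, then the modes $f_q+g_q$ satisfy (3) with $c'=c/2$, for all initial states, all bounded forcings and all admissible signals with chatter bound $K$.

(ii) Suppose that each mode $q$ of some cycle has a point $x_q$ at which $A_q(x_q)$ has an eigenvalue with positive real part. Then, for almost every tuple of matrices $(E_q)$, there is a $C_2$ such that the following holds for all small $\delta>0$. The modes $f_q(x)+\delta E_qx$ have a periodic solution with a Floquet multiplier outside the unit disc, for a bounded periodic forcing and an admissible periodic signal with chatter bound at most $C_2\ln(1/\delta)$.

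*Proof.* (i) On bounded time intervals, a perturbed solution also solves (1) with another bounded forcing. By (12), the transition matrix of (4) along it is at most $k'e^{\gamma K}e^{-3c(t-s)/4}$, with $k'$ fixed. By Gronwall's inequality, adding $\partial g_\sigma/\partial x$ raises the exponent by at most $k'C_1$. Take $C_1=c/(4k')$.

(ii) Choose $x_q$ arbitrarily for modes outside the cycle, and put $B_q(\delta)=A_q(x_q)+\delta E_q$. Consider words of switches and stays that begin and end in mode 1. A stay of length $d$ in mode $q$ contributes the factor $e^{dB_q}$ to $X_w$. Define $\psi$ and the schedule $w_0$ as in Lemma 4.

A diagonal matrix with distinct entries and a cyclic permutation matrix generate the algebra $\mathbb R^{n\times n}$. Since $M\ge2$, there is therefore a set $F$ of $n^2$ words whose matrices form a basis for one value of $(B_q)$. The determinant $\Delta$ of these $n^2$ vectorized matrices is a nonzero analytic function of $(B_q)$.

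For almost every $(E_q)$, it is nonzero at $(B_q(1))$. Analyticity in $\delta$ then gives $|\Delta|\ge\delta^m$ for some $m$ and all small $\delta>0$. By Cramer's rule, every matrix of norm one is a combination of the $X_\pi$, $\pi\in F$, with coefficients $O(\delta^{-m})$. For any $Y,Z$, there are rank-one matrices $R,R'$ of norm one with $\|YRZ\|=\|Y\|\|Z\|$ and $\operatorname{tr}(R'Y)=\|Y\|$. Thus (10) and (11) hold with $\kappa=\delta^{m+1}$ for small $\delta$.

Let the cycle have $\nu$ modes, and fix $\tau_q\in(\underline\tau_q,\overline\tau_q)$. For positive integers $\ell$ and $j$, form $\nu+1$ words:

- For each $q$ on the cycle, one word switches to $q$, stays for time $\ell\tau_q$, and switches back.
- The last word switches to the cycle, goes around it $\ell$ times in zero time, switches back, and then runs $w_0^j$.

Join them by (11) into a word $w$. The long stays and the $\ell$ rounds together contribute a nonpositive vector to $\psi(w)$. The connectors and the switches from and to mode 1 contribute a bounded vector. So $\psi(w)<0$ for a fixed $j$, independent of $\ell$ and $\delta$.

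The unstable eigenvalues persist for small $\delta$, so there are $C,\lambda>0$ with
$$\rho(X_w)\ge C\,\delta^{(m+1)(\nu+1)}e^{\lambda\ell}.$$
This exceeds one for some $\ell=O(\ln(1/\delta))$.

Realize each stay as a constant arc at $x_q$. Connect these points by fast straight arcs into a closed curve, and insert a short constant arc after each switch. If the added time is small, the inequalities $\psi<0$ and $\rho>1$ persist. Periodic repetition gives the required solution. Full periods contribute negatively to $\psi$, and one period has duration and switch counts $O(\ell)$. Hence the chatter bound is $O(\ell)$. $\square$

In the situation of (ii), the two parts show that the largest tolerable chatter bound has exactly the order $\ln(1/\delta)$.

## 4. Examples

**Example 1.** In the coordinates $\zeta_{1,2}=(x_1\pm x_2)/\sqrt2$, the example of Baum et al. is the case $b=0$ of
$$\begin{aligned}
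q=1:\quad&\dot\zeta_1=-2\zeta_1-0.2\cos(0.1\zeta_1),&&\dot\zeta_2=0.5\zeta_2-0.7\cos(0.1\zeta_2)+b\sin\zeta_1,\\
q=2:\quad&\dot\zeta_1=0.5\zeta_1+0.7\cos(0.1\zeta_1),&&\dot\zeta_2=-2\zeta_2+0.2\cos(0.1\zeta_2).
\end{aligned}$$
Let both modes have the finite bounds $\underline\tau<\overline\tau$. The chain $\mathbb R^2\supset\operatorname{span}(e_2)\supset\{0\}$ is invariant and maximal. On each level, the smallest constants in (14) are $-1.98$ and $0.57$, and (8) is solvable exactly when $\beta_{1,i}\beta_{2,i}\ge1$. Thus (9) is solvable exactly when
$$(0.57+c)\,\overline\tau\le(1.98-c)\,\underline\tau.$$
By Theorem 2, for every $b$, the system is $\infty$-contracting if and only if $\overline\tau/\underline\tau<66/19\approx3.47$. The best rate is
$$c=\frac{1.98\,\underline\tau-0.57\,\overline\tau}{\underline\tau+\overline\tau}.$$

For $b=0$, Baum et al. report the interval $(0.1584,\,0.3960)$, whose ratio is $2.5$. Retuning their constants would also give the larger sufficient range, so what is new for $b=0$ is necessity.

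For $b\ne0$, their theorem cannot be applied for any dwell and leave times. The only invariant line is $\operatorname{span}(e_2)$, so a separating family must contain a norm. Both modes are non-contracting in that norm. The switching conditions would then require $P_1\preceq\beta_{\mathcal U}^2P_1$ with $\beta_{\mathcal U}<1$, which is impossible.

**Example 2.** All $n$ levels can be needed. Take $M=n\geq2$, the complete graph, and $[\underline\tau_q,\overline\tau_q]=[1,2]$. Let the modes be linear and diagonal, with $1$ in position $q$ of $A_q$ and $-3$ elsewhere. For $n=2$, these matrices appear in Protasov and Kamalov (2022).

For coordinate $i$, choose $v_{i,i}=|z|$, $\eta_{i,i}=1$ and $\beta_{i,i}=e^{-8/3}$. For $q\ne i$, choose $v_{q,i}=e^{-8/3}|z|$, $\eta_{q,i}=-3$ and $\beta_{q,i}=e^{8/3}$. This is a certificate with $c=1/3$.

All invariant subspaces are coordinate subspaces. In any certificate on a set containing the origin, a level $i$ with two coordinates $p,q$ would have $\eta_{p,i},\eta_{q,i}\ge1$. This contradicts Corollary 1(i).

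**Example 3.** The forcing cannot be omitted from the converse. Take Example 2 with $n=2$ and state $\zeta$, and define new coordinates $x$ by
$$\zeta_1=x_1+\tfrac12(1-\cos x_2),\qquad \zeta_2=x_2+\tfrac12(1-\cos x_1).$$
This is a bi-Lipschitz diffeomorphism, so the unforced system in $x$ contracts with rate $1/3$. Both modes have a saddle at the origin, and
$$f_1(x)=\big(x_1+\tfrac74x_2^2,\ -3x_2-\tfrac54x_1^2\big)+O(\|x\|^3).$$
No line is invariant on a neighborhood of the origin. By the argument of Corollary 1, there is no certificate on such a neighborhood, and the system is not $\varepsilon$-contracting for any $\varepsilon>0$.

## 5. Conclusion

Replacing a separating family by a chain of seminorms makes the criterion of Baum et al. exact for additively forced $C^1$ systems with bounded solutions and a strongly connected transition graph. Any maximal invariant chain on the reachable set $G$ can be used. For bounded Jacobians and forcings of any size, a cycle of unstable modes makes invariance unavoidable, and after a generic small linear perturbation only logarithmically large chatter bounds can be tolerated.

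The converse does not cover unforced nonlinear systems, or rates that tend to zero as the chatter bound grows. The norms it produces are not asserted to be quadratic, and their efficient computation is left for further work.
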